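# A Root-Counting Proof for the BCH Compressed Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Marvasti used BCH codes to obtain deterministic $m\times n$ matrices with $\pm1$ elements that satisfy the restricted isometry property of order $k$, where $\frac{\log m}{\log k}\approx\frac{\log(\log_2 n)}{\log(\log_2 k)}$. We give a short proof of this theorem for the same matrices and all admissible parameters. One formula lists the elements, and both the number of distinct columns and their inner products follow by counting roots of polynomials. No theorem of coding theory is used. The resulting isometry constant is never larger than the original one and is asymptotically half of it.

## I. Introduction

In compressed sensing, a vector $\mathbf{x}\in\mathbb{R}^n$ with at most $k$ nonzero elements is to be recovered from $m\ll n$ samples $\mathbf{y}=\mathbf{A}\mathbf{x}$. A standard requirement on the sampling matrix is the Restricted Isometry Property (RIP) [3]. The matrix $\mathbf{A}$ has RIP of order $k$ with constant $\delta_k<1$ if every such $k$-sparse vector satisfies

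$$\big|\,\|\mathbf{A}\mathbf{x}\|_2^2-\|\mathbf{x}\|_2^2\,\big|\le\delta_k\|\mathbf{x}\|_2^2 .$$

Most deterministic designs have unit columns and obtain RIP from a bound on the *coherence* $\mu$, the largest absolute inner product of two different columns. DeVore's binary matrices [4] are of this kind. So are the $\pm1$ matrices that come from small-bias sets [5] and from linear codes [6]. Explicit designs that go beyond the reach of coherence appear in [7], [8].

Amini and Marvasti [1] take as columns the even-parity words of a BCH code, with zeros replaced by $-1$. Their main theorem, which is spread over Sections II–IV and the appendix of [1], is the following.

> Let $1\le i<r$ and $m=2^r-1$. Let $N$ count the nonzero $r$-bit words whose ones are circularly separated by at least $i$ zeros. The normalized BCH matrix has $m$ rows and $n=2^N$ columns, and its set of columns is closed under circular shifts. It has RIP with $\delta_k=(k-1)\frac{2^{r-i}-1}{m}$ whenever this number is below $1$. For $k\approx2^i$, its dimensions obey $\frac{\log m}{\log k}\approx\frac{\log(\log_2 n)}{\log(\log_2 k)}$.

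The journal version [2] states the size as $m=\mathcal{O}\big(k(\log_2n)^{\log_2k/\ln\log_2k}\big)$. This replaces an estimate in the appendix of [1] which, as our Appendix shows, fails for large $i$.

The proof in [1], [2] constructs the parity check and generating polynomials of the code. It then invokes the dimension formula for cyclic codes and the BCH bound, selects one word from each complementary pair, and estimates $N$ by a $\mathcal{Z}$-transform. The design is extended to $p$-ary codes in [9]. Closely related codes are analyzed by Pang, Mahdavifar and Pradhan [10] and by Zheng [11], through cyclotomic cosets and the BCH bound. The classical alternative, due to Mattson and Solomon [12], regards a code word as the list of values of a polynomial and counts roots. This gives the distance at once, while the number of words is usually found separately, by splitting the exponents into cyclotomic cosets and attaching a subfield to each.

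The powering construction of Alon, Goldreich, Håstad and Peralta [5] also has a very short proof by root counting, but it concerns other matrices and does not imply the theorem. With $2^r$ rows ($r$ even) and coherence $2^{-i}$, it guarantees $\log_2n=2^{r/2-i}+1$. This is better than the BCH value when $i\ge3$ is fixed and $r$ is large. At $r=2i+2$, however, it equals $3$, whereas $N=3r/2$.

In this paper we count roots as Mattson and Solomon do, but we take the *coefficients* of the polynomial to be the *values* of a second, arbitrary binary polynomial. This choice makes the elements binary and indexes the columns without repetition, so no cosets, subfields, generating polynomials or complementary pairs are needed. In coding terms, we use the shifts of the idempotent as a basis, which is a textbook device [13, Ch. 4]. The contribution is the short proof obtained by combining these ideas, together with its sharper constant. Beyond the arithmetic of $GF(2^r)$, the only algebraic fact we use is that a nonzero polynomial of degree $d$ has at most $d$ roots.

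Section II defines the matrix and proves RIP. Section III checks that it is the matrix of [1]. Sections IV and V treat its size, signal recovery and the ternary extension, and Section VI concludes. The estimate of $N$ is proved in the Appendix.

## II. Matrix Construction via Polynomials

Fix integers $1\le i<r$, put $m=2^r-1$, and let $\alpha$ be a primitive element of $F=GF(2^r)$. We identify each integer $0\le j\le m$ with its $r$-bit word, most significant bit first.

Let $E\subset\{1,\dots,m-1\}$ be the set of nonzero words in which, reading circularly, every $1$ is immediately preceded by $i$ zeros, and let $N=|E|$. Doubling modulo $m$ rotates a word, so it permutes $E$. By a *block word* we mean a concatenation of copies of $0$ and $0^i1$, where $0^i$ denotes $i$ zeros.

For each of the $n=2^N$ polynomials $b\in GF(2)[z]$ of degree less than $N$, including $b=0$, define

$$f_b(x)=\sum_{j\in E}b(\alpha^j)\,x^j. \tag{1}$$

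For nonzero $x\in F$ we have $x^m=\alpha^m=1$, and therefore

$$f_b(x)^2=\sum_{j\in E}b(\alpha^{2j})\,x^{2j}=f_b(x).$$

Hence $f_b(x)\in\{0,1\}$. Let $\mathbf{c}_b$ be the binary vector $\big(f_b(\alpha^{-t})\big)_{t=0}^{m-1}$. Replace its zeros by $-1$ and divide by $\sqrt m$ to obtain a unit vector $\mathbf{a}_b$. These vectors are the columns of $\mathbf{A}_{m\times n}$.

**Theorem 1.** *The coherence of $\mathbf{A}$ satisfies $\mu\le\frac1{2^{i+1}-1}$. For every $k<2^{i+1}$, the matrix has RIP of order $k$ with $\delta_k=\frac{k-1}{2^{i+1}-1}$.*

**Proof.** Let $b\ne b'$ and $D=\max E$. The nonzero polynomial $b+b'$ has degree less than $N$, so it cannot vanish at all $N$ points $\alpha^j$, $j\in E$. Thus $f_b+f_{b'}=f_{b+b'}$ is a nonconstant polynomial of degree at most $D$, and it takes each of the values $0$ and $1$ at most $D$ times. So $\mathbf{c}_b$ and $\mathbf{c}_{b'}$ agree in at most $D$ places and differ in at most $D$ places, which gives

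$$m\,|\langle\mathbf{a}_b,\mathbf{a}_{b'}\rangle|\le 2D-m=:L .$$

In particular $0\le L<m$, so $L$ is $2D$ reduced modulo $m$ and belongs to $E$. Since $L$ is odd, its word ends in $1$. No run of zeros wraps around the end, so $L$ is a block word. Multiplication by $2^{i+1}-1$ turns each block $0^i1$ into $i+1$ ones, and the result is still an $r$-bit word. Hence $(2^{i+1}-1)L\le m$, which is the bound on $\mu$.

Finally, for $k$-sparse $\mathbf{x}$, expanding the square and applying the Cauchy–Schwarz inequality gives

$$\big|\,\|\mathbf{A}\mathbf{x}\|_2^2-\|\mathbf{x}\|_2^2\,\big|\le\mu\big(\|\mathbf{x}\|_1^2-\|\mathbf{x}\|_2^2\big)\le(k-1)\mu\|\mathbf{x}\|_2^2 . \qquad\square$$

The coherence bound in [1] is $(2^{r-i}-1)/m$. The bound of Theorem 1 is never larger, because

$$(2^{r-i}-1)(2^{i+1}-1)-m=(2^i-1)(2^{r-i}-2)\ge0 .$$

The ratio of the two bounds tends to $\frac12$ as $i$ and $r-i$ grow.

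The last step of the proof is standard and holds for any matrix with unit columns. It also yields the general statement [1, Theorem 1]. If a linear code of length $m$ and minimum distance $d$ contains the all-one word, then two different, noncomplementary words are at a distance between $d$ and $m-d$, so $\mu\le1-2d/m$.

## III. Identification with the BCH Code

Theorem 1 made no reference to codes. We now verify that $\mathbf{A}$ is the matrix of [1], up to the order of its columns.

For a binary vector $\mathbf{c}=(c_0,\dots,c_{m-1})$, write $c(z)=\sum_tc_tz^t$. Put $J=2^{r-1}+2^{r-1-i}$. The columns in [1] are the words of the BCH code

$$\mathcal{C}=\{\mathbf{c}:\ c(\alpha^l)=0\ \text{ for } J\le l\le m\},$$

where the condition for $l=m$ is even parity. A circular shift multiplies $c(\alpha^l)$ by $\alpha^l$, so $\mathcal{C}$ is closed under circular shifts.

**Theorem 2.** *The vectors $\mathbf{c}_b$ are exactly the words of $\mathcal{C}$.*

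**Proof.** A word is at least $J$ exactly when it starts with $1$ and has another $1$ within the next $i$ places. So $l\in\{1,\dots,m\}$ lies outside $E$ exactly when one of its rotations is at least $J$. (This is the observation behind [1, Theorem 2].) Since $c(\alpha^{2l})=c(\alpha^l)^2$, the code $\mathcal{C}$ consists of the binary vectors whose polynomials vanish at all $m-N$ points $\alpha^l$ with $l\notin E$.

For such an $l$, each geometric sum below is zero:

$$c_b(\alpha^l)=\sum_{j\in E}b(\alpha^j)\sum_{t=0}^{m-1}\alpha^{(l-j)t}=0 .$$

Hence $\mathcal{C}$ contains the $2^N$ vectors $\mathbf{c}_b$, which are distinct by Theorem 1.

Two words of $\mathcal{C}$ with the same last $N$ elements differ by a polynomial of degree less than $m-N$ with $m-N$ roots, so they are equal. Thus $|\mathcal{C}|\le2^N$. $\square$

For example, $i=3$ and $r=8$ give

$$E=\{1,2,4,\dots,128\}\cup\{17,34,68,136\}.$$

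Here $N=12$, $D=136$ and $L=17$. The matrix is $255\times4096$ and has coherence at most $17/255$, compared with the bound $31/255$ in [1].

The boundary choice $i=r$ is also allowed in [1]. It keeps the words with a single $1$, so it produces the same matrix as $i=r-1$ and is covered above.

## IV. Size and Reconstruction

### A. Size of the Matrix

Let $\gamma$ be the unique solution greater than $1$ of $\gamma^i(\gamma-1)=1$.

**Theorem 3.** *The dimensions of $\mathbf{A}$ satisfy the following.*

1. *For all $1\le i<r$, we have $\gamma^{r-i}\le\log_2n\le\gamma^{r+i}$.*

2. *If $k\ge3$ and $i=\lfloor\log_2k\rfloor$, so that $\mathbf{A}$ has RIP of order $k$, then*
$$m<k\,(\log_2n)^{\frac{\log_2k}{\ln\log_2k}} .$$

3. *If $i$ is $\lfloor\log_2k\rfloor$ or $\lceil\log_2k\rceil$, and both $i$ and $r/i$ tend to infinity, then*
$$\frac{\log m}{\log k}=(1+o(1))\,\frac{\log(\log_2n)}{\log(\log_2k)} .$$

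The proof is in the Appendix. Part 2 is the estimate of [2] with constant $1$, and part 3 is the precise form of the relation announced in [1]. Part 3 needs a condition on $r/i$: for $r=2i+1$ we have $N=r$, and the two quotients tend to $2$ and $1$.

### B. Recovery by Matching Pursuit

The usual coherence argument [15], also used in [1], now applies to every $k<2^i$, since then $(2k-1)\mu<1$. We recall it for completeness.

Let $S$ be the support of a $k$-sparse signal. Suppose that the current residual is $\mathbf{A}\mathbf{v}$, with $\mathbf{v}\ne0$ supported on $S$, and put $M=\|\mathbf{v}\|_\infty$. Some column in $S$ has absolute inner product at least $(1-(k-1)\mu)M>M/2$ with the residual. Every column outside $S$ has absolute inner product at most $k\mu M<(1-(k-1)\mu)M$. By induction, only columns in $S$ are selected, and these are linearly independent by Theorem 1.

Orthogonal Matching Pursuit never repeats a column, so it finds the signal in at most $k$ steps. Plain Matching Pursuit converges to the signal: since $\|\mathbf{A}\mathbf{v}\|_2\le kM$, each step removes at least a fraction $1/(4k^2)$ of the residual energy. By Theorem 2, the columns split into orbits under circular shifts. The inner products for one orbit form a circular correlation and can be computed by FFT, as in [1].

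## V. Matrices with Ternary Elements

The extension to elements $\{0,1,-1\}$ in [1] carries over unchanged. Suppose that $m=p$ is prime, and let $d<p$. Following [4], index $p^2$ rows by $GF(p)^2$ and consider the graphs of the $p^{d+1}$ polynomials of degree at most $d$. Each graph has $p$ points, and two graphs share at most $d$ points.

Write each column of $\mathbf{A}$ on each graph, with zeros elsewhere. This gives $p^{d+1}2^N$ unit columns. Two of them have absolute inner product at most $\mu$ if they use the same graph, and at most $d/p$ otherwise. The new matrix therefore has RIP of order $k$ whenever $(k-1)\max(\mu,d/p)<1$.

## VI. Conclusion

Formula (1) describes the BCH sampling matrices completely. Counting the roots of $b+b'$ shows that different indices give different polynomials, and counting the solutions of $f_{b+b'}(x)=0$ and $f_{b+b'}(x)=1$ bounds the coherence. A third root count identifies the code. The smaller isometry constant comes from using the exact largest exponent $D$ in place of the bound $J-1$. The BCH bound would give the same gain if it were applied to the full run of consecutive zeros.

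## Appendix: Evaluation of $N$

Counting BCH dimensions by a recurrence goes back to Mann [14], and the recurrence and zero padding below are essentially those of [1]. An induction replaces the $\mathcal{Z}$-transform and the claim about the dominant root that is left unproved there.

**Proof of Theorem 3.**

1) Let $T_s$ be the number of block words of length $s$. Then $T_s=1$ for $0\le s\le i$, and removing the last block gives $T_s=T_{s-1}+T_{s-i-1}$ for $s>i$. The powers of $\gamma$ obey the same recurrence, so by induction

$$\gamma^{s-i}\le T_s\le\gamma^s .$$

The set $E$ contains all nonzero block words of length $r$, and also the word $10^{r-1}$, which is not a block word. In the other direction, prefixing $i$ zeros to a word of $E$ gives a block word. Hence $T_r\le N\le T_{r+i}$, and $N=\log_2n$.

2) Put $w=\log_2k$ and $u=(\ln w)/w$. Then $w\ge i$, $w>1$ and $0<u\le1/e$. Convexity of $2^u$ and the inequality $e\ln v\le v$, applied to $v=w^{0.3}$, give

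$$2^u-1\le(2^{1/e}-1)\,eu<0.3\,eu\le w^{-0.7}.$$

Also $2^{ui}\le2^{uw}=w^{\ln2}<w^{0.7}$. So $z^i(z-1)$, which increases for $z\ge1$, is less than $1$ at $z=2^u$. Therefore $\gamma>2^u$. Part 1 now gives $N>2^{u(r-i)}$, and so $m<2^r<2^iN^{1/u}\le kN^{1/u}$.

3) Put $y=\gamma^i>1$. Then $\gamma=1+1/y$, so $y\ln y=iy\ln(1+1/y)$ lies between $i/2$ and $i$. Hence $y\to\infty$, and taking logarithms gives $\ln y\sim\ln i$. By part 1, $\ln N/\ln y$ differs from $r/i$ by at most $1$. Consequently

$$\frac{\log(\log_2n)}{\log(\log_2k)}\sim\frac{\ln N}{\ln y}\sim\frac ri\sim\frac{\log m}{\log k}. \qquad\square$$

**Remark.** The appendix of [1] asserts that $\gamma^{i+1}>\frac{i+3}2$, and deduces that $N$ is at least of order $\big(\frac{i+3}2\big)^{\frac r{i+1}-1}$. Whenever the asserted inequality holds, part 1 gives this estimate too. However, $\gamma^{i+1}=y+1=\mathcal{O}(i/\ln i)$, so the inequality fails for all large $i$. It fails, for instance, at $i=10$, where $y=(1+1/y)^{10}$ and $(1+1/5.5)^{10}<5.5$ force $y+1<6.5$. For such $i$, the upper bound in part 1 shows that the estimate of $N$ itself is false as $r\to\infty$. This is why part 2 takes the form given in [2].
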